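# Sums of transitive matrices; a short proof of the Bezdek–Harris results on max-△ transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite sum of non-negative, symmetric, max–min transitive matrices is a max-△ similarity relation whenever its diagonal entries equal one. This three-line fact replaces two separate arguments of Bezdek and Harris. It shows that convex combinations of equivalence relations on a finite set are max-△ transitive, and that the same holds for the sum–min relation of any fuzzy partition. We complete it to a self-contained proof of their principal results, including the correspondence with $[0,1]$-valued pseudo-metrics and the fact that all max-△ similarity relations on $n$ points have convex decompositions if and only if $n\le 3$.

*Key Words:* Convex hulls, Fuzzy partitions, Pseudo-metrics, Similarity relations, Transitivity.

## 1. Introduction

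Zadeh [2] developed fuzzy similarity relations using max–min transitivity. Bezdek and Harris [1] weakened that axiom to max-△ transitivity, now also called Łukasiewicz transitivity. Their abstract announces three results about a set of $n$ points, which together we take as their main theorem.

- **(A)** The max-△ similarity relations are exactly the functions $1-d$, where $d$ is a pseudo-metric with values in $[0,1]$ [1, Theorem 3.1].
- **(B)** The convex hull of the equivalence relations contains the max–min similarity relations, properly when $n>2$. It is contained in the max-△ similarity relations, properly if and only if $n>3$ [1, Theorems 4.1–4.3].
- **(C)** The sum–min relation of any fuzzy partition is a max-△ similarity relation, and so yields a pseudo-metric [1, Theorem 6.2].

In [1] the second inclusion of (B) comes from solving a linear system for $n=3$ and passing to principal submatrices. Statement (C) comes from a separate calculation with absolute values. Shorter arguments are known for each. For the inclusion, Charikar [3] averages the triangle inequality over random partitions; see also [4, 5] on means of transitive relations. For (C), one can use the $l_1$ formula in [1, (43)].

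Our aim is to replace both arguments by one observation: *a sum of two numbers is their minimum plus their maximum*. Max–min transitivity bounds each of these two terms, and the resulting inequality survives addition of matrices. The inequality itself is familiar. It is the triangle inequality for proximities of Chebotarev and Shamis [6], an axiom for the similarity metrics of Chen, Ma and Zhang [7], who also consider sums, and, up to sign, the partial metric inequality of Matthews [8]. What we add is its use as a common proof of these results.

Section 2 fixes notation. Section 3 proves (A) and the theorem on sums. Section 4 proves (B), and Section 5 proves (C). No cited result is assumed in any proof. Statement (A) is a one-line change of variables, and for it we claim no improvement on [1]. The simplification concerns (B) and (C).

## 2. Hard and fuzzy relations and partitions

Let $X=\{x_1,\dots,x_n\}$, $n\ge1$, and write $\wedge$ and $\vee$ for minimum and maximum. A *fuzzy relation* on $X$ is an $n\times n$ matrix $R=[r_{ij}]$ with entries in $[0,1]$. A matrix is *reflexive* if its diagonal entries are $1$. A real square matrix $A$, reflexive or not, is *max–min transitive* if

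$$a_{ij}\wedge a_{jk}\le a_{ik}\qquad\forall\, i,j,k. \tag{1}$$

Indices need not be distinct. A fuzzy relation is *max-△ transitive* if $(r_{ij}+r_{jk}-1)\vee0\le r_{ik}$ for all $i,j,k$. Since $r_{ik}\ge0$, this says

$$r_{ij}+r_{jk}\le 1+r_{ik}\qquad\forall\, i,j,k. \tag{2}$$

The reflexive, symmetric fuzzy relations satisfying (1) form $\mathscr R_\wedge$, and those satisfying (2) form $\mathscr R_\triangle$. These are the max–min and max-△ *similarity relations*.

The members of $\mathscr R_\wedge$ with entries in $\{0,1\}$ are the *hard equivalence relations*. They form $\mathscr R_n$, whose convex hull is $\operatorname{conv}(\mathscr R_n)$. Among them are the identity $I$, the all-ones matrix $J$, and, for $i\ne j$, the relation $E_{ij}$ whose only class with more than one point is $\{x_i,x_j\}$.

Finally, $\mathscr P_{fc}$ denotes the set of *fuzzy $c$-partitions* of $X$. These are the non-negative $c\times n$ matrices $U=[u_{li}]$ with no zero row and with every column summing to $1$.

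## 3. Max-△ transitivity and sums of matrices

We first dispose of (A).

**Theorem 3.1.** *Let $R$ be a real $n\times n$ matrix and put $d(x_i,x_j)=d_{ij}=1-r_{ij}$. Then $R\in\mathscr R_\triangle$ if and only if $d$ is a pseudo-metric on $X$ with values in $[0,1]$.*

**Proof.** The map $t\mapsto1-t$ carries $[0,1]$ onto itself, exchanges unit and zero diagonals, and preserves symmetry. The identity

$$d_{ij}+d_{jk}-d_{ik}=1+r_{ik}-r_{ij}-r_{jk}$$

identifies the triangle inequality with (2). □

The constant $1$ in (2) prevents us from adding instances of it. Reading that constant as the diagonal entry $r_{jj}$ removes the obstacle.

**Theorem 3.2.** *If a reflexive matrix $R$ is a finite sum of non-negative, symmetric, max–min transitive matrices, then $R\in\mathscr R_\triangle$.*

**Proof.** Let $A$ be a summand. By symmetry and (1), $a_{ij}=a_{ji}\wedge a_{ij}\le a_{jj}$, and likewise $a_{jk}\le a_{jj}$. Hence

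$$a_{ij}+a_{jk}=(a_{ij}\wedge a_{jk})+(a_{ij}\vee a_{jk})\le a_{ik}+a_{jj}. \tag{3}$$

Adding (3) over the summands gives (2), since $r_{jj}=1$. Adding $0\le a_{ij}=a_{ji}\le a_{jj}$ shows that $R$ is a symmetric fuzzy relation. □

## 4. Convex combinations of equivalence relations

We prove the inclusions in (B) first, and then decide when they are proper.

**Theorem 4.1.** *For every $n$,*

$$\mathscr R_\wedge\subseteq\operatorname{conv}(\mathscr R_n)\subseteq\mathscr R_\triangle. \tag{4}$$

**Proof.** A convex combination $\sum_l c_lR_l$ of equivalence relations is reflexive, and each $c_lR_l$ is non-negative, symmetric and max–min transitive. Theorem 3.2 gives the second inclusion.

For the first we use Zadeh's level relations [2], as in [1]. Let $R\in\mathscr R_\wedge$ have distinct positive entries $t_1<\dots<t_p=1$, and put $t_0=0$. By (1), the condition $r_{ij}\ge t_l$ defines an equivalence relation $R_l$ for $1\le l\le p$. Telescoping in each entry gives $R=\sum_{l=1}^p(t_l-t_{l-1})R_l$, which is a convex combination. □

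**Theorem 4.2.** *The first inclusion in (4) is an equality if and only if $n\le2$. The second is an equality if and only if $n\le3$.*

**Proof.** (i) If $n\le2$, any three indices contain a repetition, so every reflexive fuzzy relation satisfies (1). The three sets in (4) therefore coincide.

(ii) If $n\ge3$, the relation $\frac12(E_{12}+E_{13})$ violates (1), because $r_{21}=r_{13}=\frac12$ and $r_{23}=0$. So the first inclusion is proper.

(iii) Let $n=3$ and $R\in\mathscr R_\triangle$. Label the points so that $r_{23}$ is the least off-diagonal entry. Comparing entries gives

$$R=r_{23}J+(r_{12}-r_{23})E_{12}+(r_{13}-r_{23})E_{13}+(1+r_{23}-r_{12}-r_{13})I. \tag{5}$$

The weights sum to $1$. The first three are non-negative by the labelling, and the last by (2). Thus $R\in\operatorname{conv}(\mathscr R_3)$.

(iv) Let $n\ge4$. Take $R$ reflexive and symmetric, with $r_{12}=r_{13}=r_{14}=\frac12$ and all other entries above the diagonal zero. If $j\in\{i,k\}$, then (2) is an equality; otherwise its left side is at most $1$. So $R\in\mathscr R_\triangle$.

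Suppose $R$ were a convex combination of equivalence relations with positive weights. None of them could relate two of $x_2,x_3,x_4$, since $r_{23}=r_{24}=r_{34}=0$. Each would therefore relate $x_1$ to at most one of these points. This forces $r_{12}+r_{13}+r_{14}\le1$, whereas the sum is $\frac32$. □

The weights in (5) are those of [1, (21)]; the linear system and coefficient bounds that precede them there are not needed. The star in (iv) is a standard example in correlation clustering [9], and it violates a 2-partition inequality of Grötschel and Wakabayashi [10].

A remark following Theorem 4.3 of [1] adds that each proper inclusion is nowhere dense. That remark is not part of the theorems, and it is false for the second inclusion in (4). Indeed, $\operatorname{conv}(\mathscr R_n)$ contains the simplex with vertices $I$ and the $E_{ij}$, which has interior points in the affine space of reflexive symmetric matrices.

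## 5. A passage from $\mathscr P_{fc}$ to $\mathscr R_\triangle$

For $U\in\mathscr P_{fc}$, the *sum–min relation* $R=U^{\mathrm T}(\sum.\wedge)U$ is defined by

$$r_{ij}=\sum_{l=1}^c(u_{li}\wedge u_{lj}). \tag{6}$$

This definition already has the form required by Theorem 3.2, with one summand for each cluster.

**Theorem 5.1.** *For all $n,c\ge1$ and $U\in\mathscr P_{fc}$, the relation (6) lies in $\mathscr R_\triangle$. Hence $d_{ij}=1-r_{ij}$ is a pseudo-metric on $X$ with values in $[0,1]$.*

**Proof.** We have $r_{ii}=\sum_lu_{li}=1$. For each $l$, the matrix $[u_{li}\wedge u_{lj}]_{i,j}$ is non-negative and symmetric. It satisfies (1) because $u_{li}\wedge u_{lj}\wedge u_{lk}\le u_{li}\wedge u_{lk}$. Apply Theorems 3.2 and 3.1. □

Although the proof does not need it, the formula $d_{ij}=\frac12\sum_l|u_{li}-u_{lj}|$ of [1] follows by summing $a+b-2(a\wedge b)=|a-b|$ over the clusters.

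**Example.** The fuzzy partition

$$U=\begin{bmatrix}0.5&1&0\\0.5&0&1\end{bmatrix}$$

gives

$$R=\begin{bmatrix}0.5&0.5&0\\0.5&1&0\\0&0&0\end{bmatrix}+\begin{bmatrix}0.5&0&0.5\\0&0&0\\0.5&0&1\end{bmatrix}=\begin{bmatrix}1&0.5&0.5\\0.5&1&0\\0.5&0&1\end{bmatrix}.$$

Both summands are max–min transitive, and neither is reflexive. Their sum violates (1) but satisfies (2), with equality at $(i,j,k)=(2,1,3)$.

## 6. Conclusions

Theorem 3.1 gives (A), Theorems 4.1 and 4.2 give (B), and Theorem 5.1 gives (C), all with no added hypotheses. Convex decompositions and fuzzy partitions produce max-△ transitivity for the same reason: each presents a reflexive relation as a sum of max–min transitive matrices. Inequality (3) thus does the work of the linear system, the reduction to submatrices and the absolute value calculation in [1]. Compared with the shortest separate arguments known to us, which are already brief, the gain is more modest: one argument replaces two, and it uses only the comparison and addition of numbers.
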